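# Closed-loop optimality of fuzzy Q-iteration under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming on a grid is used to compute controllers, but its guarantees mainly concern value functions. The standard bound on the resulting controller does not tend to zero when the sampling period is comparable to the grid spacing δ, or smaller. We analyze the closed loop directly, for fuzzy Q-iteration applied to the regulation of nonlinear control-affine systems with a strongly convex control penalty. The system may be unstable, underactuated and saturated, and the optimal feedback may be discontinuous. We prove that, from almost every initial state in the operating region, both the greedy and the interpolated controller achieve practical stabilization and lose O(δ) of the optimal return. The estimates are uniform as the sampling period tends to zero. For smoother data and unsaturated optimal actions, the loss is O(δ²). Two examples show that exceptional initial states are unavoidable, and that without a control penalty the interpolated controller can fail on a fixed open set.

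*Key words:* approximate dynamic programming, fuzzy approximation, sampled-data control, closed-loop performance.

## 1 Introduction

Approximate dynamic programming (DP) on a grid is a standard way of designing nonlinear controllers. Values are computed at the grid points and interpolated between them, and a controller is read off from the result. Fuzzy Q-iteration, due to Buşoniu, Ernst, De Schutter and Babuška [4], is a representative method. It returns a greedy controller, and a continuous controller that interpolates the best actions of the grid points. The second is proposed in [4] as a heuristic. The first is shown to lose at most $4\gamma\varepsilon/(1-\gamma)^2$, where $\gamma$ is the discount factor and $\varepsilon$ is the best approximation error of the optimal Q-function.

This bound misses a common regime in control. With sampling period $\tau$ and discount rate $\lambda$, we have $1-\gamma\approx\lambda\tau$, while $\varepsilon$ is generally of order $\delta^2$ at best. So the bound gives no convergence when $\tau=O(\delta)$, that is, when the state moves by at most a few cells per sample. The controller then compares Q-values that differ by $O(\tau)$, and each of them may carry a larger error.

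This paper shows that both controllers nevertheless work, without modification. On any sublevel set of the optimal cost, for sufficiently weak discounting, Theorem 1 gives

$$\operatorname{vol}\{x:\ \operatorname{Loss}(x)>\exp(CK^C)\,\delta\}\le C/K\qquad\text{for all }K\ge1 .$$

The constant $C$ depends on neither $\delta$ nor $\tau$, and no relation between the two is required. All assumptions concern the problem data. For smoother data and unsaturated optimal actions, Theorem 2 replaces the threshold by $CK^C\delta^2$.

The main step is to show that the error of the Q-function is nearly the same at adjacent grid points. We do this by coupling two Markov chains on the grid through a stabilizing feedback.

Section 2 reviews related work. Sections 3 and 4 describe the control problem and the controllers. Section 5 contains the analysis, Section 6 gives the two examples, and Section 7 concludes.

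## 2 Related work

Value iteration with interpolation solves an auxiliary stochastic problem exactly. This observation underlies the analysis of averagers [11, 20] and the Markov chain approximation method [16]. Error bounds for the value functions of such schemes are well developed [1, 7, 9, 14], and Lipschitz estimates for the discrete solution are central to [14]. Uniform closeness of values does not, however, control the actions under fast sampling.

Closed-loop guarantees are available for specially constructed feedbacks, including extremal shift [3, 13], patchy feedback [2], and feedback from regularized value functions [15]. The bound in [12] requires uniform approximation of the gradient, which smooth approximants cannot achieve across a kink.

The closest work is by Dupuis and Szpiro [8, 19]. For a class of deterministic problems, they prove convergence of the Markov chain feedback, and expansions of the numerical error, in regions where the value function is smooth. Theorem 1 needs no such region around the transient. Theorem 2 is nearer to their approach. Both theorems bound the return of the true sampled system over an infinite horizon, and both quantify the exceptional set. To our knowledge, such guarantees were not known for either controller of [4].

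Section 5.1 adapts known ideas: the discounted cost as a Lyapunov function [18], smoothness near a stabilizable equilibrium [17], semiconcavity [6], and the propagation of proximal gradients and local regularity along optimal trajectories [5]. We prove the versions we need, because the constants must be uniform in $\tau$.

## 3 Markov decision processes under fast sampling

The state space is $\mathbb R^D$ and the action space is a box $U\subset\mathbb R^m$. Some state variables may be angles. In that case $|x|$ is the distance to the origin, and differences are taken before wrapping. The dynamics, reward and discount factor are

$$f(x,u)=x+\tau g(x,u),\qquad \rho(x,u)=\tau r(x,u),\qquad\gamma=e^{-\lambda\tau}.\tag{1}$$

The functions $g$ and $r$ may depend on $\tau$, but the constants $L\ge1\ge\mu>0$ below may not.

**Assumption 1 (Smoothness and control penalty)** *The box $U$ lies between the balls of radii $\mu$ and $L$ about $0$. The functions $g,r$ and their first derivatives are bounded by $L$ and are $L$-Lipschitz. In the variable $u$, the function $r$ is $\mu$-strongly concave and $\partial_ug$ is $L\tau$-Lipschitz.*

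The last condition holds for Euler sampling and for exact zero-order-hold sampling of a control-affine system.

**Assumption 2 (Regulation)** *We have $g(0,0)=0$, $r(0,0)=0$ and $r(x,u)\le-\mu\min\{1,|x|^2+|u|^2\}$. The function $r$ is $\mu$-strongly concave on the ball of radius $\mu$ about $(0,0)$. The linearization $(A,B)$ of $g$ at $(0,0)$ is stabilizable: there are matrices with $|F|\le L$ and $I\preceq\Pi\preceq LI$ such that $z^\top\Pi(A+BF)z\le-\mu z^\top\Pi z$ for all $z$.*

Let $V\le0$ be the optimal return. The one-step loss is

$$\ell(x,u)=V(x)-\tau r(x,u)-\gamma V(f(x,u))\ge0.\tag{2}$$

The return of a trajectory $(x_k,u_k)$ falls short of $V(x_0)$ by $\sum_k\gamma^k\ell(x_k,u_k)$.

Write $\Omega_s=\{x:|V(x)|\le s\}$ and fix any $R\ge1$. The operating region $\Omega_R$ contains every state from which an undiscounted cost of at most $R$ is achievable.

Throughout, $0<\lambda\le\lambda_0$ and $0<\tau\le\tau_0$. Here $\lambda_0\le1$ is small in terms of $D,m,L,\mu,R$, and $\tau_0$ is small in terms of these and $\lambda$. In particular, the discount need not dominate the instability of the system. Positive constants $C,c$ depend only on $D,m,L,\mu,R,\lambda$. For $K\ge1$, the symbol $C_K$ denotes a bound of the form $CK^C$. All of these may change from line to line.

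## 4 Fuzzy Q-iteration and its controllers

**Requirement 1** *The membership functions $\phi_i$ are products of triangular functions, with cores $c_i$ on a lattice of spacing $\delta$. The discrete actions form a rectangular grid $U_{\rm d}\subset U$ that contains the corners of $U$. Its largest spacing $\delta_u$ satisfies $\delta_u^2\le L\delta$ and $\tau\delta_u\le L\delta$.*

For instance, $\delta_u=\delta\le1$ is allowed for every $\tau$. Fuzzy Q-iteration is a contraction [4], and converges to the bounded solution of

$$\theta(c_i,u)=\tau r(c_i,u)+\gamma v(f(c_i,u)),\qquad v(y)=\max_{u\in U_{\rm d}}\sum_i\phi_i(y)\theta(c_i,u).\tag{3}$$

A maximizer in (3) is *greedy at $y$*. The greedy controller applies such an action. The interpolated controller is

$$h(y)=\sum_i\phi_i(y)\hat u_i,\qquad\hat u_i\text{ greedy at }c_i.\tag{4}$$

An action is *admissible at $y$* if it is a convex combination of actions that are greedy at points within distance $L\sqrt D\,\delta$ of $y$. This covers both controllers, with any tie-breaking. A *closed-loop trajectory* is a trajectory of (1) with admissible actions. We write $\operatorname{Loss}(x)$ for the supremum of the shortfall over closed-loop trajectories from $x$. Since $\operatorname{Loss}\le C$, we may assume that $\delta$ is smaller than any given constant.

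The analysis uses the following *chain*. At $Y_j$, choose $U_j\in U_{\rm d}$. Then draw $X_j=c_i$ with probability $\phi_i(Y_j)$, and set $Y_{j+1}=f(X_j,U_j)$. By (3),

$$v(Y_0)\ge \mathbb E\Big[\sum_{j<n}\gamma^j\tau r(X_j,U_j)+\gamma^nv(Y_n)\Big],\tag{5}$$

with equality for greedy actions. If the core $X_0=Y_0$ and the action $U_0$ are prescribed, the same holds with $\theta(X_0,U_0)$ on the left.

The errors $\xi_j=X_j-Y_j$ are martingale differences bounded by $C\delta$. For $j\ge1$ their conditional variance is at most $C\delta\tau$, because $Y_j$ is within $L\tau$ of a core. Let $S=\max_k|\sum_{j\le k}\xi_j|$ over a duration $t\ge1$. Doob's inequality and the martingale Bernstein inequality [10] give

$$\mathbb ES^2\le C\delta t,\qquad\mathbb P(S>\delta^{1/4})\le C\exp(-c\delta^{-1/2}/t).\tag{6}$$

## 5 Analysis of the closed loop

Section 5.1 shows that most optimal trajectories satisfy a quadratic growth condition. Section 5.2 deduces the first-order bound, and Section 5.3 the second-order bound.

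### 5.1 Regular initial states

Let $H(x,u,p)=r(x,u)+\gamma p\cdot g(x,u)$. All costates $p$ below are bounded by a constant. For small $\tau_0$, the function $H$ is therefore $\mu/2$-strongly concave in $u$, and its maximizer $\kappa(x,p)\in U$ is Lipschitz.

**Lemma 1 (Optimal trajectories)** *The following hold with constants independent of $\lambda$.*

*(a) We have $|V(x)|\ge c\min\{1,|x|^2\}$. For $x\in\Omega_{R+3}$ and $u\in U$, we have $|V(x)|\le C|r(x,u)|$ and*

$$|V(f(x,u))|\le|V(x)|-\tfrac\tau2|r(x,u)|+2\ell(x,u).\tag{7}$$

*(b) Every optimal trajectory $(x_j,u_j)$ from $\Omega_{R+2}$ has costates $|p_j|\le C$ such that*

$$V(x_j+z)\ge V(x_j)+p_j\cdot z-C|z|^2\quad\text{for }|z|\le c,\tag{8}$$

$$u_j=\kappa(x_j,p_{j+1}),\qquad p_j=\gamma p_{j+1}+\tau\partial_xH(x_j,u_j,p_{j+1}).\tag{9}$$

*(c) On a ball of radius $c$ about $0$, $V$ is concave and has a $C$-Lipschitz gradient.*

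*Proof:* Fix a small $\varrho$, depending only on $D,m,L,\mu$. If $|x|+|u|\le\varrho$ and $|z|\le\varrho$, then $|u+Fz|\le\mu/2$, and the Jacobian of $z\mapsto f(x+z,u+Fz)$ contracts the $\Pi$-norm by the factor $1-\mu\tau/2$.

(a) The feedback $u=Fx$ gives $|V(x)|\le C|x|^2$ near $0$. Hence $|V|\le C|r|$ on $\Omega_{R+3}$. Choose $\lambda_0$ so that $\lambda|V|\le|r|/2$ there. Then (7) follows from (2).

For the lower bound, note that $|g|\le C|r|^{1/2}$. In its first unit of time, an optimal trajectory thus moves by at most $C|V(x)|^{1/2}$. It also visits a state with $\min\{1,|x_j|^2\}\le C|V(x)|$. The bound follows.

(b) By (7), $\tau\sum_j|r(x_j,u_j)|\le2(R+2)$, so the steps with $|x_j|+|u_j|>\varrho$ have bounded total duration. Starting from $x_k+z$, apply $u_j$ at those steps and $u_j+Fz_j$ at the others, where $z_j$ is the current deviation from $x_j$.

For $|z|\le c$, the deviations and the products of Jacobians decay exponentially in time. Each step map is the identity plus $\tau$ times a map with bounded Lipschitz derivative. By the chain rule, the resulting return $J_k(z)$ has a bounded Lipschitz gradient. It satisfies $J_k(z)\le V(x_k+z)$, with equality at $0$. This gives (8) with $p_k=\nabla J_k(0)$.

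The action $u_k$ locally maximizes $\tau r(x_k,u)+\gamma J_{k+1}(f(x_k,u)-x_{k+1})$. The first-order condition and the concavity of $H$ give $u_k=\kappa(x_k,p_{k+1})$. When the feedback is on, $u_k$ is interior and $\partial_uH=0$. The chain rule therefore gives the second equation in (9).

(c) From (8) and $-C|x|^2\le V\le0$ we get $|p_j|\le C|x_j|$ near $0$. By (a) and (9), all of $x_j,u_j,p_j$ are $O(|x_0|)$. So $H(\cdot,\cdot,p_{j+1})$ is $\mu/2$-strongly concave near $(0,0)$. For two such optimal trajectories, with $z_j=x_j'-x_j$, this gives

$$\tau r(x_j',u_j')-\tau r(x_j,u_j)\le p_j\cdot z_j-\gamma p_{j+1}\cdot z_{j+1}.$$

Summing yields $V(x_0')\le V(x_0)+p_0\cdot z_0$. Together with (8), this proves (c). □

Fix a ball $\mathcal B\subset\Omega_1$ about $0$ such that (c) holds on $2\mathcal B$. A cutoff between $V$ and the constant $-\|V\|_\infty$ gives a bounded function $W\le V$, with bounded Lipschitz gradient, that equals $V$ on $\mathcal B$.

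Choose $0<s_0\le1/2$ with $\Omega_{4s_0}\subset\frac14\mathcal B$. Let $T$ be a large constant and $n=\lceil T/\tau\rceil$, so that $\gamma^n\le1/2$. By Lemma 1(a), every trajectory from $\Omega_{R+2}$ satisfies

$$\sum_{j<n}\ell(x_j,u_j)\le s_0\ \Longrightarrow\ x_n\in\Omega_{3s_0}\ \text{ and }\ \tau\sum_{j<n}|r(x_j,u_j)|\le2(R+3).\tag{10}$$

One more condition on $T$ is imposed in the proof of Lemma 5.

We next record an expansion. For action sequences, write $\|u\|^2=\tau\sum_{j<n}|u_j|^2$. Take any trajectory $(y_j,w_j)$, and define

$$q_n=\nabla W(y_n),\qquad q_j=\gamma q_{j+1}+\tau\partial_xH(y_j,w_j,q_{j+1}).$$

A *disturbed path from $y_0$* has $Y_0=y_0$, $X_j=Y_j+\xi_j$ and $Y_{j+1}=f(X_j,U_j)$, with arbitrary $\xi_j$ and $U_j\in U$. Define $S$ as before, and let $J(X,U)=\sum_{j<n}\gamma^j\tau r(X_j,U_j)+\gamma^nW(Y_n)$. Then

$$\begin{aligned}J(X,U)-J(y,w)={}&\sum_{j<n}\gamma^jq_j\cdot\xi_j+\tau\sum_{j<n}\gamma^j\big[H(y_j,U_j,q_{j+1})-H(y_j,w_j,q_{j+1})\big]\\&+O(S^2+\|U-w\|^2).\end{aligned}\tag{11}$$

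To see this, substitute $r=H-\gamma q_{j+1}\cdot g$ and expand in $X_j-y_j$. The linear terms telescope, and Gronwall's inequality bounds the deviations by $C(S+\|U-w\|)$.

A state $x\in\Omega_{R+1}$ is called *$K$-regular* if, for some $p$,

$$V(x+z)\le V(x)+p\cdot z+K|z|^2\quad\text{for all }z.\tag{12}$$

By (8), necessarily $p=p_0$. This notion does not involve the grid.

**Lemma 2 (Regular states)** *The states of $\Omega_{R+1}$ that are not $K$-regular have volume at most $C/K$. Every state of $\mathcal B$ is $C$-regular. Every state on an optimal trajectory from a $K$-regular state is $CK$-regular.*

*Proof:* By (10) and the bound on $g$, the set $\Omega_{R+1}$ is bounded. By (8), it is covered by boundedly many balls of radius $c$, on whose fourfold enlargements $\psi=V+C|\cdot|^2$ is convex and Lipschitz. On each tripled ball, $\Delta\psi$ is a nonnegative measure of bounded mass. Let $M$ be its Hardy–Littlewood maximal function.

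Subtract from $\psi$ a supporting affine function at $x$. The result is convex and nonnegative, so its supremum within distance $s$ of $x$ is at most $C$ times its average within distance $2s$. By Green's formula, this average is at most $Cs^2M(x)$. Since $V$ is bounded, $x$ is $C(1+M(x))$-regular. The weak-type inequality $\operatorname{vol}\{M>K\}\le C/K$ proves the first claim.

The second claim follows from Lemma 1(c). For the third, let $k\le n$. Let $\Psi(y)$ and $G(y)$ be the final state and the return obtained by applying $u_0,\dots,u_{k-1}$ from $y$. Then

$$\gamma^kV(\Psi(y))\le V(y)-G(y),$$

with equality at $y=x$. The maps $G$, $\Psi$ and $\Psi^{-1}$ have bounded Lipschitz derivatives, so (12) transfers to $x_k$. For $k>n$, we have $x_k\in\mathcal B$. □

**Lemma 3 (Quadratic growth)** *Let $x$ be $K$-regular, with optimal trajectory $(x_j,u_j)$ and costates $p_j$. For a disturbed path from $x$, let*

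$$\mathcal D^2=\max_{j<n}|X_j-x_j|^2+|Y_n-x_n|^2+\|U-u\|^2.$$

*Then*

$$J(X,U)\le V(x)+\sum_{j<n}\gamma^jp_j\cdot\xi_j-\mathcal D^2/C_K+C_KS^2.\tag{13}$$

*Proof:* Let $y_j$ be the undisturbed trajectory from $x$ under the actions $U_j$, with costates $q_j$. Put $\Lambda=V(x)-J(y,U)$, which is nonnegative because $W\le V$.

Perturb only the initial state. Then (11) and (12) give $(q_0-p_0)\cdot z\le\Lambda+CK|z|^2$ for all $z$. Hence $|q_0-p_0|^2\le CK\Lambda$.

Next put $\bar U_j=\kappa(y_j,q_{j+1})$, and perturb only the actions, to $U+t(\bar U-U)$. By (11) and strong concavity, $\Lambda\ge(ct-Ct^2)\|\bar U-U\|^2$ for $0\le t\le1$. Hence $\|\bar U-U\|^2\le C\Lambda$.

So $(y_j,q_j)$ obeys (1) and (9) up to this input error. Solve the costate equation forward in time and apply Gronwall's inequality:

$$\max_j|y_j-x_j|+\max_j|q_j-p_j|+\|U-u\|\le C\sqrt{K\Lambda}.$$

The costate equations give the same bound for the total variation of $\gamma^j(q_j-p_j)$.

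Finally, restore the disturbances in (11) and sum by parts:

$$J(X,U)\le V(x)-\Lambda+\sum_{j<n}\gamma^jp_j\cdot\xi_j+C\sqrt{K\Lambda}\,S+CS^2.$$

Since $\mathcal D^2\le CK\Lambda+CS^2$, this implies (13). □

### 5.2 First-order performance

We first show that the greedy chain almost always reaches $\mathcal B$. This lets us avoid any bound on the slope of $v$ elsewhere.

**Lemma 4 (Concentration)** *Start the chain at a core in $\Omega_{R+2}$, with any first action and greedy actions afterwards. With probability at least $1-C\delta^2$, we have $Y_n\in\frac12\mathcal B$, and the steps $j<n$ with $|Y_j|+|U_j|>\varrho$ have total duration at most $T_1$. The constant $T_1$ does not depend on $T$.*

*Proof:* Truncating returns at time $t$ gives

$$|V(x)-V(x')|\le C(e^{Ct}|x-x'|+e^{-\lambda t}),\qquad\|v-V\|_\infty\le C(e^{Ct}\sqrt\delta+e^{-\lambda t}).$$

For the second estimate, use (6) twice: replay the chain's actions on the true system, and drive the chain with rounded optimal actions. Optimizing over $t$, we obtain $\alpha\in(0,1]$ such that $V$ is $\alpha$-Hölder and $\|v-V\|_\infty\le C\delta^\alpha$.

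Split the $n$ steps into $N$ blocks of duration at most $3T/N$, taking $\tau_0\le T/N$. On each block, replay the chain's actions on the true system, starting from the chain's state. Let $\Lambda_b\ge0$ be the discounted sum of one-step losses of this replay. The sum telescopes, so Hölder continuity gives $\Lambda_b\le C(T/N)^\alpha$.

For every block after the first, equality in (5), together with (6) and the preceding estimates, bounds the conditional mean of $\Lambda_b$ by $C\delta^{\alpha/2}$. So $\Lambda_b>\delta^{\alpha/4}$ has conditional probability at most $C\delta^{\alpha/4}$. Put $k=\lceil8/\alpha\rceil$, and fix $N$ so that

$$(k+1)\,C(T/N)^\alpha\le s_0e^{-\lambda(T+1)}/2.$$

With probability at least $1-C\delta^2$, at most $k+1$ blocks have $\Lambda_b>\delta^{\alpha/4}$, and $S\le\delta^{1/4}$.

On this event, replay all $n$ actions from $X_0$. This trajectory is within $CS$ of the chain and of each block replay. Its discounted loss is thus at most $\sum_b\Lambda_b+CS^\alpha$, which is at most $s_0\gamma^n$ for small $\delta$. Now (10) gives both claims, because $|r|\ge c\varrho^2$ along the replay whenever $|Y_j|+|U_j|>\varrho$. □

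**Lemma 5 (Slope of the approximation)** *Let $x$ be $K$-regular, let $|y-x|\le c$, and put $\sigma=\sqrt\delta+|y-x|$. Every action $\hat u$ that is greedy at $y$ satisfies $\tau|\hat u-u_0|^2\le C_K\sigma^2$. For almost every such $y$,*

$$|\nabla v(y)-p_0|\le C_K\sigma.$$

*Proof:* Let $\varepsilon_0=\sup_{\mathcal B}|v-V|$, and let $\varepsilon_1$ be the Lipschitz constant of $v-V$ on $\mathcal B$. Both are finite.

*Step 1: values.* Let $[u]$ denote a discrete action nearest to $u$. Rounding leaves the saturated coordinates of an optimal action unchanged, and $\partial_uH$ vanishes in the other coordinates. Hence

$$H(x_j,[u_j],p_{j+1})\ge H(x_j,u_j,p_{j+1})-C\delta.\tag{14}$$

Drive the chain from any $y\in\Omega_{R+2}$ with the rounded optimal actions for $y$. By (6), (11) and (14), $\mathbb EJ\ge V(y)-C\delta$. By Chebyshev's inequality, $\mathbb P(Y_n\notin\mathcal B)\le C\delta$. So

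$$v(y)\ge V(y)-C\delta-\gamma^n\varepsilon_0.\tag{15}$$

For a core $X_0$ near $x$, regard the greedy chain from $(X_0,U_0)$ as a disturbed path from $x$, with $\xi_0=X_0-x$. Lemmas 3 and 4 give

$$\theta(X_0,U_0)\le V(x)+p_0\cdot\xi_0-\mathbb E\mathcal D^2/C_K+C_K(\delta+|\xi_0|^2)+\gamma^n\varepsilon_0.\tag{16}$$

For $x\in\mathcal B$, average (16) with the weights $\phi_i(x)$ and combine it with (15). This gives $\varepsilon_0\le C\delta+\varepsilon_0/2$, so $\varepsilon_0\le C\delta$.

*Step 2: coupling.* Let $X_0,X_0'$ be adjacent corners of a cell containing $y$. Start a chain at each, both with first action $\hat u$. The first chain then acts greedily. Write

$$Z_j=X_j'-X_j,\qquad\bar Z_j=Y_j'-Y_j,\qquad\Delta_j=U_j'-U_j.$$

In coordinates centered at a core, round both chains by $Y\mapsto\delta\lfloor Y/\delta+\omega_j\rfloor$, with the same uniform $\omega_j\in[0,1)^D$.

Call step $j\ge1$ *on* if $|Y_j|+|U_j|\le\varrho$ and $|\bar Z_j|\le\varrho$. All other steps are *off*. At an off step, set $U_j'=U_j$. At an on step, round $U_j+F\bar Z_j$ to neighboring discrete actions, without bias and independently of $\omega_j$. Then (5) applies to the second chain.

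Let $\mathbb E_j$ denote expectation given the past before the roundings of step $j$. Each coordinate of $Z_j$ is an unbiased rounding of that of $\bar Z_j$ to an adjacent multiple of $\delta$. Put $s_j=\mathbb E_j|Z_j-\bar Z_j|^2$, so that $s_0=0$. The point $\bar Z_{j+1}$ is within $C\tau(|Z_j|+|\Delta_j|)$ of the lattice vector $Z_j$. Therefore

$$\begin{gathered}\mathbb E_j(|Z_j|+|\Delta_j|)\le C|\bar Z_j|,\qquad\mathbb E_js_{j+1}\le C\delta\tau|\bar Z_j|,\\ \mathbb E_j|\Delta_j|^2\le C(|\bar Z_j|^2+\delta_u|\bar Z_j|).\end{gathered}\tag{17}$$

At an on step, $\mathbb E_j\bar Z_{j+1}=\bar Z_j+\tau(A+BF)\bar Z_j+O(\tau\varrho|\bar Z_j|)$. Put $N_j=\bar Z_j^\top\Pi\bar Z_j$. Since $\varrho$ and $\tau$ are small and $\tau\delta_u\le L\delta$, expanding the square gives

$$\mathbb E_jN_{j+1}\le(1-\mu\tau+C_0\tau\mathbf 1_{\rm off})N_j+Cs_j+C\tau\delta|\bar Z_j|.\tag{18}$$

The constants here do not depend on $T$.

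Let $t_j$ be the total duration of the off steps before $j$, and let $m_j=\mathbb E[e^{-C_0t_j}N_j]$, with $m_{-1}=0$. By (17) and (18),

$$m_{j+1}\le e^{-\mu\tau}m_j+C\tau\delta(\sqrt{m_j}+\sqrt{m_{j-1}}).$$

Induction gives $m_j\le C_1\delta^2$, with $C_1$ independent of $T$. In particular, $\mathbb E|\bar Z_j|^2\le C\delta^2$ for $j\le n$.

Sum (18) up to the first step at which $|\bar Z_j|$ exceeds $\varrho$ or half the radius of $\mathcal B$. By Markov's inequality, such a step occurs by time $n$ with probability at most $C\delta^2$. Let $\mathcal G$ be the event that it does not occur and that the conclusions of Lemma 4 hold. Then $\mathbb P(\mathcal G)\ge1-C\delta^2$. On $\mathcal G$ we have $t_n\le T_1+1$, so

$$\mathbb E[|\bar Z_n|\mathbf 1_{\mathcal G}]\le C_2\delta,$$

with $C_2$ independent of $T$. The remaining condition on $T$ is $e^{-\lambda T}C_2\le1/(2\sqrt D)$.

*Step 3: difference of returns.* Write $H_j=H(\cdot,\cdot,p_{j+1})$. Subtract (5) for the two chains, and telescope using (9) and $\mathbb EZ_j=\mathbb E\bar Z_j$. This bounds $\theta(X_0',\hat u)-\theta(X_0,\hat u)-p_0\cdot Z_0$ from below by

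$$\begin{aligned}&\tau\sum_{j<n}\gamma^j\,\mathbb E\big[H_j(X_j',U_j')-H_j(X_j,U_j)-\partial_xH_j(x_j,u_j)\cdot Z_j\big]\\&\qquad+\gamma^n\mathbb E\big[v(Y_n')-v(Y_n)-p_n\cdot\bar Z_n\big].\end{aligned}$$

Put $d_j=|X_j-x_j|+|U_j-u_j|$. The first bracket equals

$$\partial_uH_j(x_j,u_j)\cdot\Delta_j+O\big((d_j+|Z_j|+|\Delta_j|)(|Z_j|+|\Delta_j|)\big).$$

The linear term vanishes unless the step is on and $u_j\in\partial U$. In that case $d_j\ge\mu/2$, so the term is absorbed by the remainder. Up to $C\delta$, the value of $d_j$ is known before the roundings of step $j$. By (17) and the Cauchy–Schwarz inequality, the sum is at least $-C\delta(\sqrt\delta+\sqrt{\mathbb E\mathcal D^2})$.

On $\mathcal G$, both $Y_n$ and $Y_n'$ lie in $\mathcal B$. The last bracket is then at least $-(\varepsilon_1+C|Y_n-x_n|+C|\bar Z_n|)|\bar Z_n|$. The complement of $\mathcal G$ contributes $O(\delta^2)$.

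Let $\bar{\mathcal D}$ be the largest value of $\sqrt{\mathbb E\mathcal D^2}$ over the starting corners of the cell. Exchanging the roles of $X_0$ and $X_0'$, we obtain

$$\frac{|\theta(X_0',\hat u)-\theta(X_0,\hat u)-p_0\cdot Z_0|}{\delta}\le C(\sqrt\delta+\bar{\mathcal D})+\frac{\varepsilon_1}{2\sqrt D}.\tag{19}$$

*Step 4: conclusion.* Since $\bar{\mathcal D}\le C$, (19) shows that $\theta(X_0,\hat u)\ge v(y)-C\delta(1+\varepsilon_1)$ at every corner. Combining this with (8), (15) and (16) gives

$$\bar{\mathcal D}^2\le C_K(\sigma^2+\delta\varepsilon_1).$$

For almost every $y$, each component of $\nabla v(y)$ is an average of difference quotients of $\theta(\cdot,\hat u)$ along edges of the cell. Thus

$$|\nabla v(y)-p_0|\le C_K(\sigma+\sqrt{\delta\varepsilon_1})+\varepsilon_1/2.$$

Taking $x=y\in\mathcal B$ yields $\varepsilon_1\le C\sqrt\delta$. Both claims follow, since $\tau|\hat u-u_0|^2\le\bar{\mathcal D}^2$. □

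**Lemma 6 (Accuracy of the actions)** *Let $x$ be $K$-regular, let $\hat u$ be admissible at any state $y$, and put $\sigma=\sqrt\delta+|y-x|$. Then*

$$\tfrac\mu4|\hat u-u_0|^2\le H(x,u_0,p_1)-H(x,\hat u,p_1)\le C_K\sigma^2.$$

*Proof:* The first inequality is strong concavity. The middle term is convex in $\hat u$, so it suffices to treat an action greedy at $y$. The claim is trivial unless $\sigma\le1/C_K$.

Let $\phi_i(y)>0$. By the first part of Lemma 5, both $f(c_i,\hat u)$ and $f(c_i,[u_0])$ lie within $C_K\sigma$ of $x_1$. By Lemmas 2 and 5, the function $z\mapsto v(z)-p_1\cdot z$ is $C_K\sigma$-Lipschitz on that ball. Compare $\hat u$ with $[u_0]$ in (3) and divide by $\tau$:

$$0\le H(x,\hat u,p_1)-H(x,[u_0],p_1)+C_K\sigma|\hat u-[u_0]|.$$

By (14), the middle term of the lemma is at most $C_K\sigma(\sigma+|\hat u-u_0|)$. The first inequality then finishes the proof. □

**Theorem 1 (Closed-loop near-optimality)** *Let Assumptions 1 and 2 and Requirement 1 hold, with $\lambda\le\lambda_0$ and $\tau\le\tau_0$. For each $K\ge1$, all states of $\Omega_R$ outside a set of volume $C/K$ are $K$-regular, and every such state satisfies*

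$$\operatorname{Loss}(x)\le e^{C_K}\delta.$$

*If $\delta\le e^{-C_K}$, every closed-loop trajectory $y_k$ from $x$ also satisfies $\limsup_k|y_k|\le C\sqrt\delta$.*

*Proof:* The volume bound is Lemma 2. We may assume $\delta\le e^{-C_K}$. Apply Lemma 6 at each $x_k$:

$$|y_{k+1}-x_{k+1}|\le(1+C_K\tau)|y_k-x_k|+C_K\tau\sqrt\delta.$$

So $|y_k-x_k|\le e^{C_K}\sqrt\delta$ for $k\le n$, and $y_n\in\Omega_{4s_0}$. By (11) and Lemma 6, the first $n$ steps lose at most $e^{C_K}\delta$.

Every state of $\Omega_{4s_0}$ is $C$-regular. While $y_k$ lies in this set, Lemma 6 with $x=y=y_k$, together with (8), gives $\ell(y_k,\hat u_k)\le C\tau\delta$. By Lemma 1(a),

$$|V(y_{k+1})|\le(1-c\tau)|V(y_k)|+C\tau\delta.$$

Hence the trajectory stays in $\Omega_{4s_0}$, the remaining steps lose at most $C\delta$, and $\limsup_k|y_k|^2\le C\delta$. □

In particular, for any bounded density of initial states on $\Omega_R$, the mean loss tends to zero with $\delta$, uniformly in $\tau\le\tau_0$.

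### 5.3 Second-order performance

**Assumption 3 (Additional smoothness)** *The second derivatives of $g$ and $r$ are $L$-Lipschitz, and $\delta_u\le L\delta$.*

Call $x\in\Omega_R$ *$K$-interior* if it is $K$-regular and its optimal actions stay at distance at least $1/K$ from $\partial U$. A *tube* is a union of balls of radius $1/C_K$ about the states $x_k$. We shall narrow the tube finitely many times. The notation $C^{k,1}$ refers to functions whose derivatives up to order $k$ are bounded and Lipschitz.

**Lemma 7 (Smoothness in a tube)** *Let Assumption 3 hold, and let $x$ be $K$-interior. On a tube, every state is $C_K$-regular, and the optimal action $h^*(y)$ is unique and at distance at least $1/C_K$ from $\partial U$. On each of its balls, $V\in C^{2,1}$ and $h^*\in C^{1,1}$, with norms at most $C_K$. With $f^*(y)=f(y,h^*(y))$, the products $\Phi_{k,j}=Df^*(x_{k-1})\cdots Df^*(x_j)$ satisfy*

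$$|\Phi_{k,j}|\le C_Ke^{-c(k-j)\tau}.$$

*Proof:* We first work near the origin, where the constants do not depend on $\lambda$. The equation $u=\kappa(y,\nabla V(f(y,u)))$ is a contraction in $u$. So $h^*$ is Lipschitz and $f^*$ is bi-Lipschitz. For almost every initial state, $\nabla V$ and $h^*$ are then differentiable along the whole optimal trajectory.

Put $P_j=D^2V(x_j)$. Expanding the Bellman equation to second order gives

$$z^\top P_jz=\max_w\big\{\tau(z,w)^\top D^2H_j\,(z,w)+\gamma z_+^\top P_{j+1}z_+\big\},\tag{20}$$

where $z_+=Df(x_j,u_j)(z,w)$. The maximum is attained at $w=Dh^*(x_j)z$.

Along the maximizing sequence $z_j$, the numbers $E_j=-z_j^\top P_jz_j\ge0$ satisfy $\gamma E_{j+1}\le E_j-\frac\mu2\tau|z_j|^2$. Since $|z_{j+1}|\ge(1-C\tau)|z_j|$, summation gives $c|z_j|^2\le E_j\le C|z_j|^2$. For small $\lambda_0$, it follows that $|z_j|\le Ce^{-cj\tau}|z_0|$. In particular, the iterates of $f^*$ are uniformly Lipschitz near $0$.

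Insert the maximizer for one trajectory into (20) for another:

$$z_j^\top(P_j-P_j')z_j\le C\tau|x_j-x_j'||z_j|^2+\gamma z_{j+1}^\top(P_{j+1}-P_{j+1}')z_{j+1}.$$

Summation and symmetry give $|P_0-P_0'|\le C|x_0-x_0'|$. So $V\in C^{2,1}$ and $h^*\in C^{1,1}$ near $0$, and the decay estimate holds at every point there. We take $\mathcal B$ inside this neighborhood before fixing $T$.

Now consider the $K$-interior state $x$. For $z$ near $x_n$, solve (1) and (9) backward from $(z,\nabla V(z))$. Away from saturation, $\kappa$ is $C^{1,1}$. The solution $(x_j(z),p_j(z))$ is therefore $C^{1,1}$, with bounded norm, for $|z-x_n|\le c/K$.

By Lemma 3 with the single disturbance $\xi_0=y-x$, and by (8), every optimal trajectory from a nearby $y$ ends at some $z$ with $|z-x_n|\le C_K|y-x|$. It is thus one of these backward solutions. Letting $y\to x$ along each direction shows that $Dx_0(x_n)$ has an inverse of norm at most $C_K$.

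By the inverse function theorem, $z=z(y)$ is unique and $C^{1,1}$ on a ball of radius $1/C_K$, with norm at most $C_K$. There, $\nabla V(y)=p_0(z(y))$ and $h^*(y)=\kappa(y,p_1(z(y)))$. The same argument applies at every $x_j$. It also bounds $\Phi_{k,j}$ for $k-j\le n$, and the decay near the origin covers longer products. □

**Theorem 2 (Second-order accuracy)** *Under the hypotheses of Theorem 1 and Assumption 3, every $K$-interior state satisfies*

$$\operatorname{Loss}(x)\le C_K\delta^2.$$

*Proof:* We may assume $\delta\le1/C_K$. In the tube, $\tau^{-1}\partial_u^2\ell$ is $C_K$-Lipschitz. So, for $|w|\le1/C_K$,

$$\ell(y,h^*(y)+w)=\tau\,w^\top M(y,w)w\ \ge\ \tau|w|^2/C_K,\tag{21}$$

where the symmetric matrix $M$ is bounded by $C_K$ and is $C_K$-Lipschitz. The inequality is Lemma 3 for the trajectory that applies this action and then acts optimally.

*Step 1: staying in the tube.* By Lemma 6, admissible actions in the tube are within $C_K\sqrt\delta$ of $h^*$. Consider any path with such actions, relabeled so that it starts near $x_0$. Its deviations $z_j=X_j-x_j$ satisfy

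$$z_{j+1}=Df^*(x_j)z_j+\xi_{j+1}+O\big(C_K\tau(\sqrt\delta+|z_j|^2)\big).$$

Apply variation of constants with Lemma 7, and sum the disturbances by parts. Induction gives $|z_j|\le C_K(|z_0|+\sqrt\delta+S)$, provided the last factor is smaller than a suitable $1/C_K$.

So closed-loop trajectories from $x$ stay in the tube. By (6), a chain started in a narrower tube stays for the duration $2\lambda^{-1}\log(1/\delta)$, except with probability $C\delta^2$. We stop the chains at exit or at the end of this duration. The expected discount factor at stopping is then at most $C\delta^2$.

*Step 2: a preliminary bound.* Put $e=v-V$, and let $\mathcal I(y)=\sum_i\phi_i(y)V(c_i)-V(y)$. By (2) and (3),

$$e(Y_j)\ge\mathcal I(Y_j)+\mathbb E_j[-\ell(X_j,U_j)+\gamma e(Y_{j+1})],\tag{22}$$

with equality for greedy actions. In the tube, $|\mathcal I|\le C_K\delta^2$. Iterate (22), once with greedy actions and once with the actions $[h^*(Y_j)]$. This gives $|e|\le C_K\delta^2/\tau$ in a narrower tube. A single step of (22), with (21), then shows that greedy actions satisfy

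$$\tau|\hat u-h^*(y)|\le C_K\delta.\tag{23}$$

*Step 3: coupling through the optimal feedback.* Couple two chains as in Lemma 5, now with $\mathbb E_j\Delta_j=Dh^*(Y_j)\bar Z_j$ for all $j\ge1$. Stop also when $|\bar Z_j|>1/C_K$. Put $\beta_j=|\bar Z_j|+\delta$, so that $|Z_j|+|\Delta_j|\le C_K\beta_j$ and $s_j\le C_K\tau\delta\beta_{j-1}$.

The matrices $\Pi_j=\tau\sum_{k\ge j}\Phi_{k,j}^\top\Phi_{k,j}$ lie between $I/C_K$ and $C_KI$. They satisfy $\Pi_j=\tau I+Df^*(x_j)^\top\Pi_{j+1}Df^*(x_j)$. Put $N_j=\bar Z_j^\top\Pi_j\bar Z_j$. If the tube and the stopping threshold are small enough, then for $j\ge1$ before stopping,

$$\mathbb E_jN_{j+1}\le N_j-\tfrac\tau2|\bar Z_j|^2+C_K(s_j+\tau\delta^2).$$

As in Lemma 5, induction bounds the mean of $\beta_j^2$ on the unstopped event by $C_K\delta^2$. Summing the inequality with weights $\gamma^j$ shows that the expected discount factor at stopping is still at most $C_K\delta^2$.

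We now compare the terms of (22) for the two chains. The function $\mathcal I$ is $C_K\delta$-Lipschitz, and $Y_j'=Y_j+Z_{j-1}+O(C_K\tau\beta_{j-1})$. Since $Z_{j-1}$ is a lattice vector, $\mathcal I(Y_j+Z_{j-1})-\mathcal I(Y_j)$ is the interpolation error of $V(\cdot+Z_{j-1})-V$ at $Y_j$. This function has Hessian $O(C_K\beta_{j-1})$, and the rounding variance is $O(\delta\tau)$. Hence

$$|\mathcal I(Y_j')-\mathcal I(Y_j)|\le C_K\tau\beta_{j-1}^2.$$

Next put $\bar w=U_j-h^*(Y_j)$, so that $|\bar w|^2\le C_K\delta$. By (21),

$$\ell(X_j',U_j')-\ell(X_j,U_j)=2\tau\,\bar w^\top M(Y_j,\bar w)\big(\Delta_j-Dh^*(Y_j)Z_j\big)+O(C_K\tau\beta_j^2).$$

The leading term has conditional mean zero, by the choice of feedback. At step $0$, (21) and (23) bound the difference of the losses by $C_K\delta^2$.

Sum these estimates with weights $\gamma^j$, and exchange the two chains. It follows that $\theta(\cdot,\hat u)-V$ changes by at most $C_K\delta^2$ along each edge of the cell. So $e$ is $C_K\delta$-Lipschitz on the balls of a narrower tube.

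*Step 4: conclusion.* Compare a greedy $\hat u$ with $[h^*(y)]$ in (3). By (21) and Step 3,

$$|\hat u-h^*(y)|^2\le C_K\delta\big(\delta+|\hat u-h^*(y)|\big).$$

Hence every admissible action is within $C_K\delta$ of $h^*$. By (21) and Step 1, each closed-loop step loses at most $C_K\tau\delta^2$. Summation completes the proof. □

Suppose that all optimal actions from $\Omega_R$ keep a fixed distance from $\partial U$. Choosing $K$ as a small power of $1/\delta$ then gives a mean loss of $O(\delta^c)$ for bounded initial densities. A grid spacing polynomial in the desired accuracy thus suffices, however fast the system is sampled.

## 6 Examples: limits of the guarantee

The first example adapts the classical topological obstruction to continuous feedback; see also [2].

**Proposition 1 (Exceptional states)** *There is a problem satisfying Assumptions 1 and 2 for which the interpolated controller loses at least $c>0$ from some state of $\Omega_R$, for every grid and every $\tau\le\tau_0$.*

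*Proof:* Take $g=u\in[-1,1]^2$ and $r=-|u|^2-|x|^2/(1+|x|^2)-\Lambda\psi(x)$. Here $\psi\ge0$ is smooth, equals $1$ within distance $1/2$ of $(4,0)$, and vanishes beyond distance $1$. The circle of radius $2$ about $(4,0)$ lies in $\Omega_R$ for some $R$ independent of $\Lambda$. Choose $\Lambda>8(R+3)$.

Suppose that the loss is at most $s_0\gamma^n$ on the whole circle. Join successive closed-loop states by segments. By (10) and the continuity of (4), this deforms the circle into $\mathcal B$, so some path passes through $(4,0)$. That path accumulates an undiscounted cost of at least $\Lambda/4$, contradicting (10). □

In the second example the reward does not depend on the action, as in the experiment of [4].

**Proposition 2 (Failure without a control penalty)** *There is a smooth, stabilizable, control-affine problem with state-dependent reward for which the following holds. With $U_{\rm d}=\{-1,1\}$, symmetric tie-breaking, $\delta=1/N$ and $\tau=\delta/2$, the interpolated controller loses at least $1$ on a fixed open set, for all large $N$.*

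*Proof:* Let the state be $(s,y)$, where $y$ is an angle of period $2$. Take $U=[-1,1]$ and

$$g=(-a(s),\,b(s)u),\qquad r=-\frac{s^2}{1+s^2}-k(s)(1-\cos\pi y)-\Lambda\psi(s,y).$$

All functions are smooth, with bounded values and derivatives, and satisfy:

- $a(s)$ has the sign of $s$, equals $s$ near $0$, and equals $2$ for $s\ge1$.
- $b=2$ for $s\le7$, and $b=1$ for $s\ge8$.
- $k=0$ on $[1,9]$, and $k>0$ elsewhere.
- $\psi\ge0$ is even in $y$, equals $1$ within distance $1/4$ of $(3,0)$, and vanishes beyond distance $1/2$.

Place the cores at $\delta\mathbb Z\times(\delta\mathbb Z+\delta/2)$. Break ties so that mirror-image cores receive opposite actions. For $s\ge1$, the chain moves one column to the left per step.

Between the columns $s=7$ and $s=4$, the chain is deterministic and the reward does not depend on $y$. It can reach a core with any prescribed $|y|$ on the last of these columns, waiting if necessary by alternating between $\pm\delta/2$. So $\theta$ is constant on the column $s=7$, and hence on each column up to $s=9$.

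For $s>9$ and $y\in\delta\mathbb Z$, put $w=v(s-\delta,\cdot)$. Then (3) reads

$$v(s,y)=\text{const}+\tau k(s)\cos\tfrac{\pi\delta}2\cos\pi y+\tfrac\gamma2\big[w(y)+\max_\pm w(y\pm\delta)\big].$$

By induction, $v(s,\cdot)$ is even and strictly decreasing in $|y|\le1$ on $\delta\mathbb Z$. So the greedy action at every core with $s\ge9+2\delta$ points toward $y=0$.

Start the true system with $11<s<12$ and $|y|<1/2$. Under (4), $|y|$ decreases by $\delta/2$ per step until $|y|\le\delta/2$. There $h=-2y/\delta$, so the next step gives $y=0$ exactly. By symmetry, $y$ then remains $0$. The trajectory crosses the bump before time $5$, at a discounted cost of at least $e^{-5}\Lambda/8$.

The bump can be avoided at an extra cost that does not depend on $\Lambda$. Taking $\Lambda$ large proves the claim. □

## 7 Conclusions and future work

For smooth regulation problems with a control penalty, both controllers of fuzzy Q-iteration are near-optimal on the true system from almost every initial state, with estimates that are uniform in the sampling period. The loss is of first order in the grid spacing, and of second order for smoother, unsaturated problems. This justifies the interpolation heuristic of [4] for this class of problems, while Propositions 1 and 2 rule out an unconditional guarantee.

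Several questions remain open. We do not know whether the first-order rate, or the exponential dependence on $K$, is necessary under saturation. The coupling uses an equidistant state grid, so it does not cover the logarithmically spaced cores of [4]. Finally, the example of Proposition 2 is symmetric, and generic problems without a control penalty may behave better.

## References

[1] A. Alla and F. Mayer. Linear error bounds for HJB equations in finite horizon control problems. arXiv:2602.15215, 2026.

[2] F. Ancona and A. Bressan. Nearly time optimal stabilizing patchy feedbacks. *Annales de l'Institut Henri Poincaré C*, 24, 2007.

[3] Y. Averboukh. Approximate solutions of continuous-time stochastic games. *SIAM Journal on Control and Optimization*, 54, 2016.

[4] L. Buşoniu, D. Ernst, B. De Schutter, and R. Babuška. Approximate dynamic programming with a fuzzy parameterization. *Automatica*, 46(5):804–814, 2010.

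[5] P. Cannarsa, H. Frankowska, and T. Scarinci. Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control. *SIAM Journal on Control and Optimization*, 53, 2015.

[6] P. Cannarsa and C. Sinestrari. *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[7] J. de Frutos and J. Novo. Optimal bounds for numerical approximations of infinite horizon problems based on dynamic programming approach. arXiv:2111.07371, 2021.

[8] P. Dupuis and A. Szpiro. Convergence of the optimal feedback policies in a numerical method for a class of deterministic optimal control problems. *SIAM Journal on Control and Optimization*, 40, 2001.

[9] M. Falcone and R. Ferretti. *Semi-Lagrangian Approximation Schemes for Linear and Hamilton–Jacobi Equations*. SIAM, 2014.

[10] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

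[11] G. Gordon. Stable function approximation in dynamic programming. In *Proceedings of the 12th International Conference on Machine Learning*, 1995.

[12] M. Jones and M. M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828, 2020.

[13] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[14] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman equations with Lipschitz coefficients. arXiv:math/0411248, 2004.

[15] K. Kunisch and D. Vásquez-Varas. Consistent smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. *Journal of Differential Equations*, 2024.

[16] H. J. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2nd edition, 2001.

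[17] D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM Journal on Control*, 7, 1969.

[18] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. *IEEE Transactions on Automatic Control*, 62, 2017.

[19] A. Szpiro and P. Dupuis. Second order numerical methods for first order Hamilton–Jacobi equations. *SIAM Journal on Numerical Analysis*, 40, 2002.

[20] J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.
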